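# Trapdoored Real Matrices of Size $n^{3/2+\varepsilon}$ from Hidden Sparse Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a random real matrix can be replaced by one that looks the same to every efficient algorithm but is faster to apply to a vector. Over finite fields, such *trapdoored matrices* follow from learning parity with noise. Over the reals, the known candidate is a short run of Kac's walk, whose security is a conjecture about the candidate itself.

We construct trapdoored Gaussian and Haar orthogonal matrices from the planted clique conjecture. For every $\varepsilon>0$, a polynomial-time sampler outputs an $n\times n$ matrix and a linear circuit of size $n^{3/2+\varepsilon}$ that applies it with negligible error. Polynomial-size tests distinguish the matrix from a random one with only negligible advantage.

The starting point is an observation from lower bounds for sparse regression: a hidden sparse spike is a short linear relation among many Gaussian entries. Our main lemma shows that $\lceil\sqrt n\rceil$ adaptively chosen plane rotations make a sparse spike indistinguishable from a dense one. The advantage left is small enough to repeat this more than $n$ times.

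## 1 Introduction

Many algorithms draw a Gaussian or Haar orthogonal matrix once and then apply it to a stream of vectors. Examples are dimension reduction, hyperplane hashing and random features. Each product takes about $n^2$ operations. Structured substitutes are faster [AC09], but each guarantee has to be proved again for them. A computationally indistinguishable substitute would inherit all efficiently checkable guarantees at once.

The following notion is due to Vaikuntanathan and Zamir [VZ26] and Braverman and Newman [BN25], with a precursor in [Sot16]. We state it with a negligible numerical error. A *linear circuit* is a straight-line program in which each gate computes a fixed real linear combination of two earlier values. Its size is the total number of gates, inputs and outputs. We identify a circuit with the matrix it computes.

**Definition 1.1 (Trapdoored matrix).** Let $\nu_n$ be a distribution on $\mathbb R^{n\times n}$. It has a *trapdoor of size* $T(n)$ if a polynomial-time sampler outputs a matrix $A$ and a linear circuit $\hat A$ such that:

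- $\hat A$ has size $O(T(n))$, and $\|A-\hat A\|\le n^{-\omega(1)}$ in operator norm;
- every polynomial-size test distinguishes $A$ from a sample of $\nu_n$ with advantage $n^{-\omega(1)}$.

Over finite fields, [VZ26, BN25] obtain trapdoors of nearly linear size from learning parity with noise. Their constructions start from the pseudorandomness of a random low-rank matrix plus sparse noise. The real analogue of such a matrix is exposed by its singular values. For the reals, [VZ26] instead conjecture that a short product of random plane rotations is pseudorandom. We know of no published construction with a polynomial saving whose security reduces to a standard problem.

**Question 1.2.** Do Gaussian and Haar matrices have trapdoors of polynomially subquadratic size under a standard hardness assumption? How large can the saving be?

**Known constructions and our approach.** We leave the finite-field template aside and start from an idea of Buhai, Ding and Tiegel [BDT24], found independently in [KKMR24]. A negative $k$-sparse spike makes one column of a Gaussian matrix a combination of $k$ others. This relation is believed to be undetectable when there are far fewer than $k^2$ rows. These papers use it as a hard instance of sparse regression.

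We use it as a shortcut: a column of almost $k^2$ numbers has been replaced by a rule that takes $k$ operations to apply. The same saving is available from additive sparse spikes, whose hardness follows from planted clique. We need only the usual constant-advantage form of that conjecture [Jer92, Kuč95], against circuits.

**Assumption 1.3 (Planted clique).** Let $\beta>0$ be a constant and let $\kappa(N)\le N^{1/2-\beta}$. For every polynomial $t$ and all large $N$, no circuit of size $t(N)$ distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a randomly planted $\kappa(N)$-clique with advantage greater than $1/2$.

**Results.** We answer the first part of Question 1.2 affirmatively, with a saving of almost $\sqrt n$.

**Theorem 1.4 (Main result).** Under Assumption 1.3, for every constant $\varepsilon>0$, the Haar measure on $O(n)$ and the $n\times n$ matrix with i.i.d. $N(0,1)$ entries have trapdoors of size $n^{3/2+\varepsilon}$. Every output of the sampler satisfies $\|A-\hat A\|\le n^{-\Omega(\sqrt{\log n})}$.

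Since the error is negligible, $\hat A$ is itself pseudorandom for tests that read $O(\log n)$ bits of each entry. Transposing the circuit applies $A^\top$, which in the orthogonal case is $A^{-1}$.

We do not reach the nearly linear size conjectured for Kac's walk. Whether that size follows from a standard assumption remains open. Our sampler is also not practical, since the exponent of its running time grows with $1/\varepsilon$.

### 1.1 Relation to known constructions and other work

Kac's walk mixes in $O(n^2\log n)$ steps [PS26], and a dimension count shows that $\Omega(n^2)$ steps are necessary. Pillai, Smith and Vaikuntanathan [PSV26] study shorter runs against restricted classes of tests. Our result is conditional, but covers all polynomial-size tests. Recent work on trapdoors over finite fields includes [BJN26, HL26]. Hidden sparse spikes were used earlier to plant backdoors in Gaussian weights [GKVZ22].

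The closest technical work is by Nagda and Raghavendra [NR25], following Hirahara and Shimizu [HS24]. Under the planted clique conjecture, they show that low-degree polynomials achieve the best efficient advantage. They then perturb the planted distribution to reduce that advantage to any inverse polynomial. Appendix B adapts their noise-operator argument to Gaussian matrices.

Reweighting a distribution does not suffice for us, because each correction must act cheaply on a matrix that already has a circuit. We therefore realize the correction by a few rotations, using a discrete form of Moser's interpolation method [Mos65]. The last step of our proof is a special case of indistinguishability amplification [MT09].

## 2 Technical overview

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Let $\mathcal Q$ be the law of an $m\times m$ matrix with i.i.d. $N(0,1)$ entries. For functions, $\langle\cdot,\cdot\rangle_{\mathcal Q}$ and $\|\cdot\|_{\mathcal Q}$ refer to $L^2(\mathcal Q)$. A *frame* is a matrix with orthonormal columns, and $I_{m,s}$ consists of the first $s$ columns of $I_m$. A *plane rotation* rotates two coordinates and fixes the others.

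A *test* is a randomized Boolean circuit, identified with its acceptance probability. Two sequences of distributions are *$\delta$-indistinguishable* if, for every polynomial $t$ and all large $m$, tests of size $t(m)$ have advantage at most $\delta(m)$. Appendix A explains how tests read real numbers.

Fix a constant $0<\gamma<1/20$ and put
$$k=\lfloor m^{1/2-\gamma}\rfloor,\qquad \lambda_{\max}=m^{1/2-3\gamma}.$$
A *sparse sign vector* is a uniformly random vector in $\mathbb R^m$ with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Let $\mathcal P_\lambda$ be the law of $Z+\lambda uv^\top$, where $Z\sim\mathcal Q$ and $u,v$ are sparse sign vectors, all independent. Let $\bar{\mathcal P}_\lambda$ be the same law with $u,v$ uniform on the unit sphere.

**A sparse spike saves work.** The spike $\lambda uv^\top$ costs $O(k)$ operations to apply, and its squared Frobenius norm can be almost $m$. A Gaussian matrix has squared Frobenius norm about $m^2$. So slightly more than $m$ spikes outweigh the Gaussian matrix to which they are added, and together they cost about $m^{3/2}$.

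**Why repetition fails.** A hybrid argument over $m$ spikes needs advantage $o(1/m)$ for each. Assumption 1.3 gives only a constant bound. Moreover, simple statistics really do detect one spike with advantage much larger than $1/m$.

**Rotating the spike.** We therefore hide only the sparsity of each spike. Under Assumption 1.3, efficient tests behave as if $\mathcal P_\lambda$ had a density $L$ with respect to $\mathcal Q$, where $L$ is an explicit polynomial of constant degree. For $\bar{\mathcal P}_\lambda$, the corresponding density is the rotational average of $L$.

Random plane rotations move $L$ toward this average with spectral gap of order $1/m$. Spending $m$ rotations on each spike would cancel the whole saving. Instead we solve a Poisson equation and accept a proposed rotation only when it decreases the solution. The number of rotations then scales as the square root of the inverse gap. This is $\sqrt m$, essentially the cost of the spike itself.

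**Forgetting the seed.** After all spikes are added, the matrix is indistinguishable from a rotation-invariant one with the wrong spectrum. Orthonormalizing some of its columns discards the spectrum. The original dense Gaussian seed now has relative weight $O(m^{-\gamma})$, so a crude circuit for the seed gives a better circuit for the output. Iterating makes the error negligible.

**The exponent.** A $k$-sparse spike is exposed by the largest entry when $\lambda\gg k\sqrt{\log m}$, and by the largest singular value when $\lambda\gg\sqrt m$. A hidden spike thus supplies at most about $\sqrt m$ units of squared norm per operation. No choice of $k$ and $\lambda$ takes this method below exponent $3/2$.

## 3 Trapdoor construction

Throughout this section we work under Assumption 1.3 and take $m$ large. Set
$$s=\lceil m/16\rceil,\qquad c=m^{-3\gamma}/2,\qquad r=\lceil m^{1+8\gamma}\rceil,\qquad J=\lceil\log^2m\rceil .$$
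Most of the work goes into a trapdoor for frames.

**Theorem 3.1.** A polynomial-time sampler outputs an $m\times s$ frame $V$ and a circuit $\hat V$ of size $m^{3/2+8\gamma+o(1)}$ with $\|V-\hat V\|\le m^{-\Omega(\sqrt{\log m})}$. The frame $V$ is $m^{-2}$-indistinguishable from a uniformly random frame.

The proof uses the following lemma, which we prove in Section 4.

**Lemma 3.2 (Rotation lemma).** There is a polynomial-time randomized algorithm $\mathrm{Rot}(Y,\lambda)$ that outputs $O_1,O_2\in SO(m)$, written as products of at most $\lceil\sqrt m\rceil$ plane rotations in total. If $Y\sim\mathcal P_\lambda$, then $O_1YO_2$ is $m^{-4}$-indistinguishable from $\bar{\mathcal P}_\lambda$, uniformly over $0\le\lambda\le\lambda_{\max}$.

**Splitting off a dense spike.** To apply Lemma 3.2 a second time, we must recover a Gaussian part from its output. Call $X=c\,ab^\top$ a *dense spike* if $a\sim N(0,I_m)$ and $b$ is an independent uniform unit vector. Let $Y=Z+X$ with $Z\sim\mathcal Q$ independent of $X$. Given $b$, the rows of $Y$ are i.i.d. $N(0,I+c^2bb^\top)$. Hence, given $Y$, the vector $b$ has density proportional to
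$$\exp\Big(\frac{c^2\|Yb\|^2}{2(1+c^2)}\Big)$$
on the sphere. Given $Y$ and $b$, we have
$$a\sim N\Big(\frac{c\,Yb}{1+c^2},\ \frac{I_m}{1+c^2}\Big).$$

Let $\mathrm{Split}(Y)$ sample $X$ from this conditional law using Fact A.4. It returns $0$ if $\|Y\|>3\sqrt m$ or if the sampler times out. When $Y$ has the law above and $X'=\mathrm{Split}(Y)$, the pair $(Y-X',X')$ is within total variation distance $e^{-\Omega(m)}$ of the independent pair $(Z,X)$.

**The construction.** The procedure $\mathrm{Grow}$ takes a seed $Z_0\in\mathbb R^{m\times m}$ and sets $B_0=0$. For $j=1,\dots,r$ it does the following.

1. Draw $a\sim N(0,I_m)$ and sparse sign vectors $u,v$. Set $\lambda=\min\{c\|a\|,\lambda_{\max}\}$ and $Y=Z_{j-1}+\lambda uv^\top$.
2. Compute $(O_1,O_2)=\mathrm{Rot}(Y,\lambda)$ and set $Y'=O_1YO_2$.
3. Compute $X=\mathrm{Split}(Y')$. Set $Z_j=Y'-X$ and $B_j=O_1B_{j-1}O_2+X$.

It outputs $G=Z_r+B_r$. For comparison, let $G^*$ be the sum of a sample of $\mathcal Q$ and $r$ dense spikes, all independent.

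**Lemma 3.3.**

(i) Given a circuit $\hat Z_0$, one can efficiently build a circuit $\hat G$ with $O(m^{3/2+8\gamma})$ additional gates such that $\|G-\hat G\|=\|Z_0-\hat Z_0\|$.

(ii) If $Z_0\sim\mathcal Q$, then $G$ is $2rm^{-4}$-indistinguishable from $G^*$.

*Proof.* (i) Put $G_j=Z_j+B_j$. The dense spike cancels in this sum, so
$$G_j=O_1(G_{j-1}+\lambda uv^\top)O_2 .$$
Define $\hat G_j$ by the same recursion, starting from $\hat Z_0$. It calls $\hat G_{j-1}$ once and uses $O(k+\sqrt m)$ further gates. The difference $G_j-\hat G_j$ is only multiplied by orthogonal matrices, so its norm does not change.

(ii) Let $\mathcal I_j$ be the law of an independent pair $(Z,B)$, where $Z\sim\mathcal Q$ and $B$ is a sum of $j$ independent dense spikes. We claim that one round applied to $\mathcal I_{j-1}$ gives a pair that is $2m^{-4}$-indistinguishable from $\mathcal I_j$.

The matrix $B_{j-1}$ is independent of $(Y',O_1,O_2)$, and its law is invariant under rotations on both sides. So $O_1B_{j-1}O_2$ has the law of $B_{j-1}$ and is independent of $Y'$. A test that receives $Y'$ can therefore sample this matrix by itself and carry out step 3.

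Conditioned on $\lambda$, Lemma 3.2 lets us replace $Y'$ by a sample of $\bar{\mathcal P}_\lambda$, at a cost of $m^{-4}$. We have $\lambda=c\|a\|$ unless $\|a\|>2\sqrt m$, which has probability $e^{-\Omega(m)}$. Up to that error, the replacement is a Gaussian matrix plus an independent dense spike. The property of $\mathrm{Split}$ now gives the claim.

For $0\le j\le r$, let the $j$-th hybrid draw from $\mathcal I_j$, run the remaining $r-j$ rounds, and add the two matrices. The first hybrid is $G$ and the last is $G^*$. The remaining rounds run in a fixed polynomial time, so they can be included in the test. By the claim, consecutive hybrids are $2m^{-4}$-indistinguishable, uniformly in $j$. ∎

**Extracting a frame.** Put $\sigma^2=1+c^2r/m$, so that $\sigma\ge m^\gamma/2$, and let
$$F=\frac{G\,I_{m,s}}{\sigma\sqrt m}.$$
If all singular values of $F$ lie in $[0.7,1.3]$, define $\mathrm{Frame}(G)=F(F^\top F)^{-1/2}$. Otherwise define $\mathrm{Frame}(G)=I_{m,s}$.

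**Lemma 3.4.**

(i) $\mathrm{Frame}(G^*)$ is within total variation distance $e^{-\Omega(m)}$ of a uniform frame.

(ii) Suppose $\hat G$ has size $T$ and $\|G-\hat G\|\le\delta\sigma\sqrt m$ with $\delta\le0.01$. Then one can efficiently build a circuit of size $O(JT)$ that is within $O(\delta+(3/4)^J)$ of $\mathrm{Frame}(G)$.

*Proof.* (i) Condition on the right vectors $b_1,\dots,b_r$ of the dense spikes. The rows of $G^*$ are then i.i.d. centered Gaussian with covariance $I+c^2\sum_jb_jb_j^\top$. Since $r/m\to\infty$, Fact A.1 shows that, except with probability $e^{-\Omega(m)}$, all eigenvalues of this covariance are $(1\pm o(1))\sigma^2$. The same then holds for its leading $s\times s$ block.

Since $\sqrt{s/m}\to1/4$, Fact A.1 places the singular values of $F$ in $[0.72,1.28]$ except with probability $e^{-\Omega(m)}$. The law of $F$ is invariant under $O(m)$ on the left, so $F(F^\top F)^{-1/2}$ is a uniform frame.

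(ii) If the singular value check fails, use the exact circuit for $I_{m,s}$. Otherwise define $\hat F$ from $\hat G$ as $F$ was defined from $G$. Both $I-F^\top F$ and $I-\hat F^\top\hat F$ have norm at most $3/4$, and they differ by $O(\delta)$. We have
$$F(F^\top F)^{-1/2}=F\sum_{i\ge0}\binom{2i}{i}4^{-i}(I-F^\top F)^i .$$
Keep the first $J$ terms and substitute $\hat F$ for $F$. Truncation costs $O((3/4)^J)$. Substitution costs $O(\delta)\sum_i(i+1)(3/4)^i=O(\delta)$. Horner's rule uses $O(J)$ copies of $\hat F$ and $\hat F^\top$, and transposing a linear circuit changes its size by at most a constant factor. ∎

We use one more observation. Let $\Lambda$ be the diagonal matrix of singular values of a sample of $\mathcal Q$, replaced by $0$ if $\|\Lambda\|>3\sqrt m$. If $H,H'$ are independent Haar matrices, then $H^\top\Lambda H'$ is within total variation distance $e^{-\Omega(m)}$ of $\mathcal Q$. Taking the leading block, $V^\top\Lambda V'$ is equally close to an $s\times s$ Gaussian matrix when $V,V'$ are independent uniform frames.

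*Proof of Theorem 3.1.* We define samplers in levels. Level $0$ outputs a uniform frame and the zero circuit. Level $\ell+1$ does the following.

1. Run level $\ell$ independently $512$ times. Pair the outputs and form $256$ blocks $V^\top\Lambda V'$, each with a fresh $\Lambda$.
2. Arrange the blocks in a $16\times16$ grid, and let $Z_0$ be the leading $m\times m$ submatrix. Build $\hat Z_0$ in the same way from the circuits $\hat V^\top\Lambda\hat V'$.
3. Output $\mathrm{Frame}(\mathrm{Grow}(Z_0))$, with the circuit from Lemmas 3.3(i) and 3.4(ii).

The final sampler is level $\ell_*=\lceil\sqrt{\log m}\rceil$. Its recursion tree has $O(512^{\ell_*})=m^{o(1)}$ nodes, so it runs in polynomial time.

*Error.* Let $e_\ell$ be the largest possible error at level $\ell$, so that $e_0=1$. If $e_\ell\le1$, each block has error at most $3\sqrt m(2e_\ell+e_\ell^2)\le9\sqrt m\,e_\ell$. Hence $\|Z_0-\hat Z_0\|\le144\sqrt m\,e_\ell$. Lemma 3.4(ii) applies with $\delta=288m^{-\gamma}e_\ell$ and gives
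$$e_{\ell+1}\le O\big(m^{-\gamma}e_\ell+(3/4)^J\big).$$
Thus $e_\ell\le1$ at every level, and $e_{\ell_*}\le m^{-\Omega(\sqrt{\log m})}$.

*Size.* The sizes satisfy $T_0=O(m)$ and $T_{\ell+1}\le O(J)\,(T_\ell+m^{3/2+8\gamma})$. Since $O(J)^{\ell_*}=m^{o(1)}$, the size bound follows.

*Indistinguishability.* Visit the internal nodes of the recursion tree, children before parents, and replace the frame at each node by a fresh uniform frame. When a node is visited, its inputs are independent uniform frames. Its seed is therefore within $e^{-\Omega(m)}$ of $\mathcal Q$.

The frames computed in the rest of the tree do not depend on any circuits, and their computation can be included in the test. By Lemmas 3.3(ii) and 3.4(i), each replacement costs at most $2rm^{-4}+e^{-\Omega(m)}$. Since $r\le m^{3/2}$, the total is at most $m^{-5/2+o(1)}\le m^{-2}$. ∎

*Proof of Theorem 1.4.* We may assume $\varepsilon<1/2$. Set $\gamma=\varepsilon/10$.

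*From frames to orthogonal matrices.* We use a block form of the classical Householder method for sampling Haar matrices [Ste80]. For an $m\times s$ frame $V$, put $C=I_{m,s}^\top V$ and $W=I_{m,s}-V$. If $\|C\|\le0.7$, define
$$R(V)=I-WMW^\top,\qquad M=(I-C^\top)^{-1}.$$
Otherwise define $R(V)=I$.

In the first case $W^\top W=2I-C-C^\top=M^{-1}+M^{-\top}$, which gives $R(V)^\top R(V)=I$. Also $W^\top I_{m,s}=M^{-1}$, so the first $s$ columns of $R(V)$ are $V$. Expanding $M$ in $J$ terms of its Neumann series gives a circuit for $R(V)$. It uses $O(J)$ copies of $\hat V$ and $\hat V^\top$, and has error $O(\|V-\hat V\|+(3/4)^J)$.

A uniform frame has the form $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. So $\|C\|$ is at most the norm of the top $s\times s$ block of $\Gamma$ divided by the least singular value of $\Gamma$. By Fact A.1 these are close to $2\sqrt s$ and $3\sqrt s$, and $\|C\|\le0.69$ except with probability $e^{-\Omega(m)}$.

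Now define recursively
$$H_m=R(V)\begin{pmatrix}I_s&0\\0&H_{m-s}\end{pmatrix},$$
with an independent $V$ from Theorem 3.1 at each stage. Start at $m=n$. Once $m\le n^{3/4}$, take $H_m$ exactly Haar, with a dense circuit of size $O(n^{3/2})$. There are $O(\log n)$ stages, so $H_n$ has a circuit of size $n^{3/2+8\gamma+o(1)}$ and error $n^{-\Omega(\sqrt{\log n})}$.

An orthogonal matrix is Haar if its first $s$ columns are a uniform frame and its other columns are a uniform orthonormal basis of the complement. With uniform frames, $H_n$ would therefore be Haar up to an exponentially small error. Replacing the frames one at a time costs $O(n^{-3/2}\log n)$. Hence the law $\mu$ of $H_n$ is $(1/n)$-indistinguishable from Haar measure.

*Negligible advantage.* Let $\mu^{*j}$ be the law of a product of $j$ independent samples of $\mu$. We show by induction that, for each constant $j$, it is $\delta_j$-indistinguishable from Haar measure, where $\delta_j=(3/n)^j$. The case $j=1$ was just proved.

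Let $f$ be a polynomial-size test with Haar mean $\bar f$. For $x\in O(n)$ put
$$h(x)=\mathbb E_{y\sim\mu^{*j}}f(xy)-\bar f .$$
For fixed $x$, the map $y\mapsto f(xy)$ is a test with Haar mean $\bar f$, and its size bound does not depend on $x$. So $|h|\le\delta_j$ everywhere. Also, $h$ has Haar mean zero.

Since $1/\delta_j$ is polynomial, estimating $h$ by sampling gives a polynomial-size test whose acceptance probability is within $1/(4n)$ of $\frac12+\frac{h(x)}{2\delta_j}$. Its advantage between $\mu$ and Haar measure is at most $1/n$. Therefore
$$|\mathbb E_{\mu^{*(j+1)}}f-\bar f|=|\mathbb E_\mu h|\le2\delta_j\Big(\frac1n+\frac1{2n}\Big)=\delta_{j+1}.$$

The final sampler multiplies $\lceil\log n\rceil$ independent samples of $\mu$ and composes their circuits. For any constant $j$, all but $j$ factors can be included in the test. So the advantage is $n^{-\omega(1)}$. The size is $O(n^{3/2+\varepsilon})$, and the error is still $n^{-\Omega(\sqrt{\log n})}$.

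*Gaussian matrices.* Output $H^\top\Lambda H'$, where $H,H'$ are independent outputs of the orthogonal sampler and $\Lambda$ is drawn as above in dimension $n$. The size grows by a constant factor and the error by $O(\sqrt n)$. Replacing $H$ and $H'$ by Haar matrices shows that the advantage is negligible. ∎

## 4 Rotating a sparse spike into a dense one

This section proves Lemma 3.2. Let $D=\lceil12/\gamma\rceil$, and let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. The degree-$D$ part of the likelihood ratio of $\mathcal P_\lambda$ to $\mathcal Q$ is
$$L(Y)=\sum_{j=0}^D\frac{\lambda^j}{j!}\,\mathbb E_{u,v}\,\mathrm{He}_j(u^\top Yv).$$
The next lemma, proved in Appendix B, is our only use of Assumption 1.3.

**Lemma 4.1.** The following hold uniformly over $0\le\lambda\le\lambda_{\max}$.

(i) $\|L-1\|_{\mathcal Q}=O(m^{-4\gamma})$.

(ii) Under Assumption 1.3, for every polynomial $t$ and all large $m$, every test $f$ of size $t(m)$ satisfies
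$$|\mathbb E_{\mathcal P_\lambda}f-\langle L,f\rangle_{\mathcal Q}|\le m^{-5}.$$

**The Poisson equation.** A *plane* $e$ is a choice of a side, left or right, and of a pair of coordinates. A *move* $g$ multiplies a matrix on that side by a rotation of that pair. A random move has a uniform plane and a uniform angle. Moves preserve $\mathcal Q$, and $g^{-1}$ has the same law as $g$.

Let $\Pi_e$ average a function over all moves in the plane $e$, and let $\Pi$ average it over the two-sided action of $SO(m)\times SO(m)$. Both are orthogonal projections on $L^2(\mathcal Q)$. Put $K=\mathbb E_e\Pi_e$, so that $Kh(Y)=\mathbb E_g\,h(gY)$ and $0\preceq K\preceq I$.

Write $\Pi=\Pi_{\rm left}\Pi_{\rm right}$ as the product of the two commuting one-sided averages. Apply Fact A.2 to $O\mapsto h(OY)$ and to $O\mapsto h(YO^\top)$, and integrate over $Y$. This gives
$$\langle h,(I-K)h\rangle_{\mathcal Q}\ \ge\ \frac{\|h-\Pi_{\rm left}h\|_{\mathcal Q}^2+\|h-\Pi_{\rm right}h\|_{\mathcal Q}^2}{4m}\ \ge\ \frac{\|h-\Pi h\|_{\mathcal Q}^2}{4m}.\tag{4.1}$$
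Hence the series $\phi=\sum_{i\ge0}K^i(L-\Pi L)$ converges, and
$$(I-K)\phi=L-\Pi L.\tag{4.2}$$

The operators $K$ and $\Pi$ preserve the space of polynomials of degree at most $D$, which has dimension $m^{O(D)}$. So $\phi$ lies in this space. In the monomial basis, the entries of $K$ are explicit averages of trigonometric monomials, and the coefficients of $L$ are explicit in $\lambda$ and the moments of $u,v$. By (4.1), $K^i$ converges to $\Pi$ at rate $(1-\frac1{4m})^i$. Thus $\Pi L$ and $\phi$ can be computed to polynomially many bits in polynomial time.

The square-root saving comes from the following estimate.

**Lemma 4.2.** Every move $g$ satisfies $\|\phi-\phi\circ g\|_{\mathcal Q}\le4\sqrt m\,\|L-1\|_{\mathcal Q}$.

*Proof.* Put $\eta=\|L-\Pi L\|_{\mathcal Q}$. Since $\Pi1=1$, we have $\eta\le\|L-1\|_{\mathcal Q}$. By (4.1), $\|\phi\|_{\mathcal Q}\le4m\eta$. By (4.2),
$$\mathbb E_e\|\phi-\Pi_e\phi\|_{\mathcal Q}^2=\langle\phi,(I-K)\phi\rangle_{\mathcal Q}\le4m\eta^2 .$$

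The polynomial $L$ is invariant under row permutations, column permutations and transposition. These symmetries commute with $K$ and $\Pi$, so $\phi$ is invariant too. They act transitively on planes, so every plane satisfies $\|\phi-\Pi_e\phi\|_{\mathcal Q}\le2\sqrt m\,\eta$. If $g$ lies in the plane $e$, then $(\Pi_e\phi)\circ g=\Pi_e\phi$. The triangle inequality finishes the proof. ∎

*Proof of Lemma 3.2.* Let $S=\lceil\sqrt m\rceil$ and
$$w_i=L-\frac iS(L-\Pi L),\qquad 0\le i\le S.$$
For $i=0,\dots,S-1$, the algorithm does the following.

1. Draw a random move $g$ and compute $\Delta=\phi(Y)-\phi(gY)$.
2. Replace $Y$ by $gY$ with probability
$$\alpha_i(Y,g)=\min\Big\{1,\ \frac{\Delta_+}{S\max\{w_i(Y),1/2\}}\Big\},$$
where $\Delta_+=\max\{\Delta,0\}$.

It returns the products of the accepted left and right rotations.

Let $M_i$ be the transition operator of step $i$. We claim that, for every measurable $f$ with values in $[0,1]$,
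$$\langle w_i,M_if\rangle_{\mathcal Q}=\langle w_{i+1},f\rangle_{\mathcal Q}\pm m^{-\omega(1)},\tag{4.3}$$
uniformly in $f$, $i$ and $\lambda$. With $Y\sim\mathcal Q$ and $g$ a random move,
$$\langle w_i,M_if\rangle_{\mathcal Q}=\langle w_i,f\rangle_{\mathcal Q}+\mathbb E\big[w_i(Y)\,\alpha_i(Y,g)\,(f(gY)-f(Y))\big].$$

Call $(Y,g)$ *bad* if $w_i(Y)<1/2$ or $|\Delta|>S/2$. If it is not bad, then $w_i\alpha_i=\Delta_+/S$. For each fixed $g$, both $w_i-1$ and $\Delta/S$ are polynomials in $Y$ of degree at most $D$. Their norms are $O(m^{-4\gamma})$, by Lemmas 4.1(i) and 4.2. By Fact A.3(i) and Markov's inequality with an arbitrarily large constant moment, the bad event has probability $m^{-\omega(1)}$. By Cauchy–Schwarz, replacing $w_i\alpha_i$ by $\Delta_+/S$ changes the expectation by $m^{-\omega(1)}$.

The pair $(Y,gY)$ is exchangeable, and exchanging it negates $\Delta$. So
$$\mathbb E\big[\Delta_+(f(gY)-f(Y))\big]=\mathbb E\big[((-\Delta)_+-\Delta_+)f(Y)\big]=-\mathbb E[\Delta f(Y)]=-\langle(I-K)\phi,f\rangle_{\mathcal Q}.$$
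By (4.2), this equals $S\langle w_{i+1}-w_i,f\rangle_{\mathcal Q}$, which proves (4.3).

Now let $f$ be a polynomial-size test. Then $f'=M_0\cdots M_{S-1}f$ is also a polynomial-size test, since it runs the algorithm and then $f$. So is $\Pi f$, which applies Haar rotations and then $f$. We obtain
$$\mathbb E_{\mathcal P_\lambda}f'\approx\langle L,f'\rangle_{\mathcal Q}\approx\langle\Pi L,f\rangle_{\mathcal Q}=\langle L,\Pi f\rangle_{\mathcal Q}\approx\mathbb E_{\mathcal P_\lambda}\Pi f=\mathbb E_{\bar{\mathcal P}_\lambda}f .$$
The first and third approximations have error at most $m^{-5}$ by Lemma 4.1(ii). The second has error $m^{-\omega(1)}$ by (4.3). The total is less than $m^{-4}$. ∎

## A Standard facts and finite precision

**Fact A.1** [Ver12, Corollary 5.35 and Theorem 5.39]. Let $p\ge q$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$. If the rows are instead independent and uniform on the sphere of radius $\sqrt q$, they lie within $O(\sqrt q)+t$ of $\sqrt p$ with probability at least $1-2e^{-\Omega(t^2)}$.

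**Fact A.2** [Mas03, CCL03]. For $m\ge3$, consider the walk on $SO(m)$ that rotates a uniform pair of coordinates by a uniform angle. Its spectral gap on $L^2$ of Haar measure is $\frac{m+2}{2m(m-1)}\ge\frac1{2m}$.

**Fact A.3.** Let $p$ be a nonzero polynomial of degree at most $D$ in independent standard Gaussians.

(i) [O'D14] For $q\ge2$, we have $\|p\|_q\le(q-1)^{D/2}\|p\|_2$.

(ii) [CW01] For $\alpha>0$, we have $\Pr[|p|\le\alpha\|p\|_2]\le O(D\alpha^{1/D})$.

**Fact A.4** [GLLR21, Theorem 1.1]. Let $M$ be a symmetric $m\times m$ matrix. The density proportional to $\exp(x^\top Mx)$ on the unit sphere can be sampled exactly in expected time $\mathrm{poly}(m,\|M\|)$, using real arithmetic and univariate root finding. The root finding can be done by bisection.

By Markov's inequality and $m$ restarts, this sampler can be given a fixed polynomial time limit, which it exceeds with probability at most $2^{-m}$.

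**Real numbers.** A test clips each input entry to $[-2^b,2^b]$ and rounds it randomly, without bias, to a multiple of $2^{-b}$. Here $b$ is at most the size of the test. Its acceptance probability is therefore Lipschitz with constant $2^{\mathrm{poly}(m)}$.

Our samplers are written over the reals and have polynomially many steps, each of one of three kinds:

- a numerical operation with Lipschitz constant $2^{\mathrm{poly}(m)}$ on the relevant range;
- a random draw whose law is similarly Lipschitz in the current state;
- a comparison of a singular value with a threshold.

We perturb each threshold by an independent uniform relative amount of at most $10^{-3}$. This affects only constant factors in the estimates. A run with sufficiently many bits, still polynomially many, can then be coupled with the exact run. Except with exponentially small probability, the two take the same branches and agree to any prescribed polynomial number of bits. We therefore use the samplers inside tests and omit these exponentially small errors.

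## B Low-degree description of efficient tests

*Proof of Lemma 4.1(i).* Let $u,u'$ be independent sparse sign vectors. Orthogonality of Hermite polynomials gives
$$\|L-1\|_{\mathcal Q}^2=\sum_{j=1}^D\frac{\lambda^{2j}}{j!}\big(\mathbb E\langle u,u'\rangle^j\big)^2 .$$
The term $j=1$ vanishes. Let $N$ be the size of the intersection of the two supports, so that $|\langle u,u'\rangle|\le N/k$. The $i$-th factorial moment of $N$ is at most $(k^2/m)^i\le1$. Hence $\mathbb EN^j=O(1)$ for $j\le D$. The sum is therefore $O((\lambda/k)^4)=O(m^{-8\gamma})$. ∎

The second part follows the strategy of [NR25]. We smooth a test, remove its low-degree part, and use what remains to detect a stronger spike.

*Proof of Lemma 4.1(ii).* Suppose that for infinitely many $m$ there are $\lambda\le\lambda_{\max}$ and a test $f$ of size $t(m)$ such that
$$\xi:=\mathbb E_{\mathcal P_\lambda}f-\langle L,f\rangle_{\mathcal Q}$$
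has absolute value greater than $m^{-5}$. Precomposing $f$ with random signed permutations of the rows and of the columns does not change $\xi$. So we may assume that $f$ is invariant under them. They act transitively on the possible spikes $X=uv^\top$.

*A statistic.* Put $\lambda_0=k/\log m$ and $\rho=\lambda/\lambda_0$. For large $m$ we have $\rho\le m^{-\gamma}$. Define
$$U_\rho f(Y)=\mathbb E_{Z'\sim\mathcal Q}\,f\big(\rho Y+\sqrt{1-\rho^2}\,Z'\big).$$
This operator multiplies the degree-$j$ Hermite component by $\rho^j$. Let
$$q=(U_\rho f)^{\le D},\qquad h=U_\rho f-q,\qquad\tau=m^{1-\gamma D}.$$
Since $\|f\|_{\mathcal Q}\le1$, we have $\|h\|_{\mathcal Q}\le m^{-\gamma D}$. Therefore
$$\Pr_{Z\sim\mathcal Q}\big[|h(Z)|>\tau\big]\le m^{-2}.\tag{B.1}$$

Fix any spike $X$ and put $f_X(Y)=f(Y+\lambda X)$. Then $U_\rho f(Z+\lambda_0X)=U_\rho f_X(Z)$. It follows that
$$h(Z+\lambda_0X)=p(Z)+(U_\rho f_X)^{>D}(Z),\qquad p(Z):=(U_\rho f_X)^{\le D}(Z)-q(Z+\lambda_0X).$$
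As in (B.1), the term $(U_\rho f_X)^{>D}(Z)$ exceeds $\tau$ in absolute value with probability at most $m^{-2}$.

The likelihood ratio of the shift by $\lambda_0X$ is $\sum_j\lambda_0^j\,\mathrm{He}_j(u^\top Yv)/j!$. Since $\rho\lambda_0=\lambda$,
$$\mathbb E\,p(Z)=\mathbb Ef(Z+\lambda X)-\sum_{j=0}^D\frac{\lambda^j}{j!}\,\mathbb E\big[f(Z)\,\mathrm{He}_j(u^\top Zv)\big].$$
By the invariance of $f$, this does not depend on $X$. So it equals its average over $X$, which is $\xi$.

Thus $p$ has degree at most $D$ and $\|p\|_{\mathcal Q}\ge m^{-5}$. By Fact A.3(ii),
$$\Pr\big[|p(Z)|\le4\tau\big]=O(m^{6/D-\gamma})=O(m^{-\gamma/2}).$$
We conclude that, uniformly in $X$,
$$\Pr_{Z\sim\mathcal Q}\big[|h(Z+\lambda_0X)|>3\tau\big]=1-o(1).\tag{B.2}$$

A polynomial-size circuit can estimate $h$ to within $\tau/2$, except with exponentially small probability. It has $\rho$ and the coefficients of $q$ hardwired, and it estimates $U_\rho f$ by sampling.

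*The reduction.* We are given a graph on $2m$ vertices that is either random or has a planted $2k$-clique. Repeat the following trial $m$ times.

1. Split the vertices at random into two lists of length $m$, and form the $m\times m$ matrix of edges between them.
2. Put $\theta=1/\log m$, and let $\varphi_\theta$ be the density of $N(\theta,1)$. Independently replace each $1$ by a sample from $\varphi_\theta$, and each $0$ by a sample from the density proportional to $(2\varphi_0-\varphi_\theta)_+$.
3. Estimate $h$ on the resulting matrix.

Report a clique if some estimate exceeds $2\tau$ in absolute value.

Step 2 is the usual conversion of bits to Gaussians [MW15, BBH18]. The function $2\varphi_0-\varphi_\theta$ is negative only at points larger than $(\ln2)/\theta$. So a uniform bit is mapped to within total variation distance $e^{-\Omega(\log^2m)}$ of $N(0,1)$.

If the graph is random, (B.1) and a union bound over the trials show that we report a clique with probability $o(1)$.

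If there is a planted clique, each trial splits it evenly with probability at least $1/(2k+1)$, because the even split is the most likely one. So with probability $1-o(1)$ some trial does. Condition on the clique and on all the splits, and consider the first such trial. Its matrix is within total variation distance $o(1)$ of $Z+\theta k\,X=Z+\lambda_0X$ for a fixed spike $X$. By (B.2), we report a clique with probability $1-o(1)$.

Since $2k\le(2m)^{1/2-\gamma/2}$ for large $m$, this contradicts Assumption 1.3. ∎
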